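# Balancing Instead of Learning: The Value of Advance Information in Adaptive Experiments with Many Gaussian Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy outcomes from large language models (LLMs) can sharpen an adaptive experiment, but their covariances with the true outcomes are unknown. With $K$ arms and $d$ proxies there are $Kd$ such covariances. We determine what they cost in fixed-budget best-arm identification, and how much is saved by observing proxies before assignment. We use a linear Gaussian model with $d\ge K$, in which the proxy distribution, the residual variance, and a bound on the explained variance are known.

For all parameter values, we find the budget needed for a given minimax simple regret, up to universal constants. For fixed variances and batch fractions, as $K$ and the budget per arm grow, we also find the exact leading constant of the minimax regret. It follows from a rate–distortion law: with $j$ units per arm, optimal balancing leaves the fraction $x\le1$ of the explained variance that solves $x-1-\log x=2j\log K/d$. In this limit, when the budget $n$ satisfies $Kd/\log K\ll n\ll Kd$, advance information attains the regret of an oracle that knows every covariance. Without it, no policy improves at first order on ignoring the proxies.

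## 1 Introduction

An adaptive experiment spends a fixed number of units on competing treatments and then recommends one. In best-arm identification (BAI), the recommendation can be judged by its simple regret, the expected gap between the best mean and the recommended mean. LLMs can turn each unit's context into predictions of its outcomes. Subtracting the part of an outcome that these proxies explain reduces noise, and hence regret.

Shi and Li (2026) develop this idea for batched experiments in their method RHOPE. They distinguish two benefits of proxies: more precise estimation, and advance information from seeing proxies before allocation. Their work raises two questions.

The first concerns the cost of the moments. Their unrestricted model, with one proxy per arm, has $K^2$ outcome–proxy covariances. They consider these too many to estimate and adopt a smaller working model. It remains open how large a budget the unrestricted model requires under the best policy.

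The second concerns the value of advance information, which they find to be the smaller benefit. Their analysis assumes known moments and uses the previewed proxies only through batch averages. A researcher who sees the proxies can also decide which unit receives which arm.

We show that the two questions are linked. If the proxies assigned to an arm average to their population mean, their contribution to the arm's sample mean vanishes, whatever the covariances are. Balancing can therefore replace learning. An outcome supplies one noisy equation about the covariances, whereas an assignment supplies $\log K$ nats of choice. We compute what each is worth.

**Contributions.** All results concern minimax simple regret in the Gaussian model of Assumption 1.

*First,* we determine the required budget up to universal constants in three cases: known covariances, unknown covariances without advance information, and unknown covariances with it (Theorem 1). In the third case, a polynomial-time policy that previews only the current unit matches a lower bound for policies that preview every unit.

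*Second,* in the many-arm limit we find the exact precision that balancing can attain (Theorem 2). Almost all arms can simultaneously receive sets of units that are, to first order, as good as the single best set of that size.

*Third,* in the same limit and for any fixed number of batches, we obtain the exact leading constant of the minimax regret in all three cases (Theorem 3). There is a range of budgets in which the whole first-order benefit of proxies depends on advance information.

## 2 Related Work

**Adaptive experimental design and best-arm identification.** Without proxies, the order of the required budget follows from median elimination and its matching lower bound (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Limiting the number of batches introduces an iterated logarithm, known up to constants (Agarwal et al., 2017; Jin et al., 2019). We use both elimination schemes. RHOPE builds on the Bayesian planning method of Che and Namkoong (2023). Kato et al. (2023) study contextual simple regret as the budget grows with the dimension fixed, so that learning the moments has no first-order cost.

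**Prediction-powered inference.** Using predictions to reduce variance (Angelopoulos et al., 2023) has a finite-sample cost when the adjustment coefficient is estimated (Mani et al., 2025; Shi and Li, 2026). The closest result for BAI is by Ma et al. (2026). They study fixed confidence with one Gaussian proxy per arm, of known mean and unknown correlation. They attain the oracle complexity up to a constant factor and an additive calibration cost. We treat many proxies, allow assignment to depend on them, and prove matching bounds on the cost of unknown covariances. Our precision formula without advance information is a classical random-matrix formula (Marchenko and Pastur, 1967; Tse and Hanly, 1999; see also Dicker, 2016).

**Covariate balance.** It is well known that balancing can substitute for adjustment (Morgan and Rubin, 2012; Kallus, 2018; Harshaw et al., 2024). Work on two-arm designs covers sequential allocation (Bhat et al., 2020), Gaussian discrepancy (Turner et al., 2020), and growing dimension (Wang and Li, 2022; Cytrynbaum, 2026). In particular, Wang and Li relate the gain from rerandomization to its acceptance probability and the dimension. Our results concern the optimum over all adaptive multi-arm designs and all recommendation rules.

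Two of our techniques come from information theory. The online design adapts successive cancellation for sparse regression codes (Venkataramanan et al., 2014). The partition theorem uses a soft-covering argument (cf. Cuff, 2013) together with the transportation inequality of Talagrand (1996).

## 3 Problem Setup

There are $K$ arms and $n$ units. Unit $i$ has a proxy vector $X_i\in\mathbb R^d$ and potential outcomes $Y_{i,a}$. Only the outcome of the assigned arm is observed. One prediction per arm gives $d=K$, and several LLMs give larger $d$.

**Assumption 1 (Gaussian proxies).** We have $d\ge K\ge2$ and

$$
Y_{i,a}=h_a+\beta_a^\top X_i+\sigma\epsilon_{i,a},\qquad X_i\sim\mathcal N(0,I_d),\qquad \epsilon_{i,a}\sim\mathcal N(0,1),
$$

with all $X_i$ and $\epsilon_{i,a}$ independent. The means $h\in\mathbb R^K$ and the covariance vectors $\beta_a$ are unknown, subject to $\|\beta_a\|\le\tau$. The numbers $\sigma,\tau>0$ are known.

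Any known nondegenerate Gaussian proxy distribution reduces to this form by whitening. The proxies may therefore be biased and mutually correlated. Put $s^2=\sigma^2+\tau^2$ and $\varrho=\tau/s$, the largest multiple correlation between an outcome and the proxies.

Batch $t=0,\dots,T-1$ contains $b_tn$ units, where $b_t>0$ and $\sum_tb_t=1$. Its outcomes are revealed when it ends. Policies may randomize and may leave units unused. We compare three classes.

- **Advance** policies see all $n$ proxy vectors at the start.
- **Delayed** policies see a batch's proxies only after assigning it.
- **Oracle** policies are advance policies that also know every $\beta_a$.

Our advance policies never look beyond the current batch. The results for that class therefore also hold in the preview protocol of Shi and Li (2026), with assignment allowed at the unit level.

For $\bullet\in\{\mathrm{adv},\mathrm{del},\mathrm{or}\}$ and recommendation $\hat a$, define

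$$
\mathfrak R_T^\bullet(n)=\inf_{\text{policies in }\bullet}\ \sup_{h,\beta}\ \mathbb E\Big[\max_ah_a-h_{\hat a}\Big].
$$

Let $n^\bullet(\varepsilon)$ be the least budget for which this is at most $\varepsilon$ when every unit is its own batch. We write $\asymp$ for equality up to universal constant factors. We also set

$$
H(x)=\tfrac12(x-1-\log x),\qquad \ell_0=K,\qquad \ell_{t+1}=\log\ell_t .
$$

## 4 Proxy-Balanced Adaptive Experimental Design

### 4.1 The Precision of a Set of Units

For a set $A$ of units, let $X_A$ have rows $X_i^\top$, $i\in A$, and put

$$
\Gamma_A=\sigma^2I+\frac{\tau^2}{d}X_AX_A^\top,\qquad \mathcal P(A)=\mathbf 1^\top\Gamma_A^{-1}\mathbf 1,\qquad \mathcal P(\emptyset)=0 .
$$

Equivalently,

$$
\frac1{\mathcal P(A)}=\min_{\mathbf 1^\top w=1}\Big\{\sigma^2\|w\|^2+\frac{\tau^2}{d}\|X_A^\top w\|^2\Big\}. \tag{1}
$$

Thus $\mathcal P$ is monotone in $A$, and $\mathcal P(A)\le|A|/\sigma^2$. If $A$ is assigned to arm $a$, let $\hat h_a=\sum_{i\in A}w_iY_{i,a}$, with $w$ the minimizer in (1). An oracle subtracts $\beta_a^\top X_i$ from the outcomes and uses these definitions with $\tau=0$.

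**Lemma 1 (Precision controls the error).** Suppose a nonempty subset $A$ of a batch is chosen using only the Gram matrix of the batch's proxies and independent randomization. Conditionally on these, for every $\lambda\in\mathbb R$,

$$
\mathbb E\,e^{\lambda(\hat h_a-h_a)}\le e^{\lambda^2/(2\mathcal P(A))}.
$$

Our lower bounds depend on the same quantity. The design problem is therefore to give each arm a set of high precision.

### 4.2 Online Balancing

The first design works in stages. Each stage selects units that cancel the imbalance left by the previous one.

**Algorithm 1.** The inputs are integers $m\ge1$ and $L\ge0$, and $J$ arms with $2\le J\le d$ and $J^2\le4d$. Let $c_l$ be the expected maximum of $l$ independent standard normals. Set

$$
\gamma=\frac1J\sum_{l=1}^Jc_l,\qquad n_r=\Big\lceil\frac{4d}{\gamma^2}+\frac m{2^r}\Big\rceil,\qquad \rho_r=\sqrt{d/n_r},\qquad w_0=1,\qquad w_{r+1}=\frac{w_r\rho_r}{\gamma}.
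$$

Start with the $J\times d$ matrix $U_0=0$. For $r=0,\dots,L$:

1. Run $n_r$ cycles of $J$ units. Assign each arriving $X$ to the arm minimizing $(U_rX)_a$ among arms not yet served in that cycle, breaking ties by index.
2. Let row $a$ of $\bar X_r$ be the stage average of arm $a$'s proxies. Let $\bar Y_{r,a}$ be the stage average of its outcomes.
3. Put $V_r=\bar X_r+\gamma U_r$ and $U_{r+1}=(V_rV_r^\top)^{-1/2}V_r$.

Return $\hat h_a=\sum_{r\le L}w_r\bar Y_{r,a}\big/\sum_{r\le L}w_r$.

The weights are deterministic, and no covariance is estimated.

**Lemma 2 (Successive cancellation).** Algorithm 1 uses at most $2m+C(L+1)d/\log J$ units per arm, where $C$ is universal. Every arm satisfies

$$
\mathbb E(\hat h_a-h_a)^2\le\frac{2\sigma^2}m+\frac{256\,\tau^2\log J}{d}\Big(4^{-L}+\frac1J\Big).
$$

### 4.3 Finite-Batch Design

The second design balances the first batch optimally. It also randomizes the sample sizes, so that no particular gap is disproportionately hard to detect.

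**Algorithm 2.** The inputs are an integer $M\ge2$, a number $\delta\in(0,1)$, and block sizes $j_v$ for the levels $v\in\{1/M,2/M,\dots,1\}$. Put $k=\lceil(1+\delta)K/M\rceil$ and $k_t=\lceil K/\ell_{T-t}\rceil$.

1. For each level $v$, set aside $kj_v$ first-batch units and split them into $k$ blocks of size $j_v$. Delayed and oracle policies use a fixed partition. An advance policy uses the *balanced partition*, which minimizes $\sum_{\text{blocks }A}\|\sum_{i\in A}X_i\|^2$.
2. Draw independent uniform levels $v_a$ for the arms, conditioned on no level occurring more than $k$ times. Give the arms distinct, uniformly random blocks $A_a$ of their levels.
3. Keep the $k_1$ arms with the highest scores $\hat h_a-\sqrt{2\ell_T/\mathcal P(A_a)}$, with $\hat h_a$ as in Section 4.1.
4. In batch $t=1,\dots,T-1$, sample the survivors equally without using proxies, and keep the $k_{t+1}$ highest sample means.

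Since $k_T=1$, one arm remains, and it is recommended.

## 5 Theoretical Analysis

### 5.1 The Cost of Unknown Covariances

**Theorem 1 (Budget up to universal constants).** Under Assumption 1, for every $\varepsilon>0$,

$$
\begin{aligned}
n^{\rm or}(\varepsilon)&\asymp K\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big),\\
n^{\rm del}(\varepsilon)&\asymp n^{\rm or}(\varepsilon)+K\min\Big\{d,\ \frac{\tau^2}{\varepsilon^2}\Big\},\\
n^{\rm adv}(\varepsilon)&\asymp n^{\rm or}(\varepsilon)+K\min\Big\{d,\ \frac d{\log K}\log\Big(1+\frac{\tau^2\log K}{d\varepsilon^2}\Big)\Big\}.
\end{aligned}
$$

The upper bounds are attained with polynomially many arithmetic operations and $\lceil\log_2K\rceil$ rounds of outcome feedback. The advance policy previews only the unit being assigned.

The first line is classical. The second says that, up to constants, a delayed policy can do no better than to ignore the proxies or pay for a full regression.

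The third shows that advance information offers another option. For example, let $\varepsilon^2=\tau^2/d$ and $\sigma^2\le\tau^2/\log K$. For large $K$, the budget falls from order $Kd$ to order $Kd\log\log K/\log K$.

### 5.2 Exact Precision Curves

When $\varrho$ is fixed, proxies change the budget only by a constant factor, so exact constants are needed. For real $j>0$, define $x^\bullet(j)\in[0,1]$ by

$$
x^{\rm or}=0,\qquad (1-x^{\rm del})\Big(1+\frac{\sigma^2}{\tau^2x^{\rm del}}\Big)=\frac jd,\qquad H(x^{\rm adv})=\frac{j\log K}d. \tag{2}
$$

The corresponding precision curve is

$$
P^\bullet(j)=\frac j{\sigma^2+\tau^2x^\bullet(j)}.
$$

It is continuous and strictly increasing. The number $x^\bullet(j)$ is the fraction of the explained variance that remains with $j$ units.

**Theorem 2 (Precision curves).** Under Assumption 1, fix $\sigma,\tau$ and let $K,j\to\infty$.

(a) If $A$ is a set of $j$ units chosen independently of the proxies, then $P^{\rm del}(j)/\mathcal P(A)\to1$ in $L^1$.

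(b) In a pool of $O(Kj)$ units, $\max_{|A|\le j}\mathcal P(A)\le(1+o_{\Pr}(1))P^{\rm adv}(j)$.

(c) Let $cK\le k\le K$ for a fixed $c>0$. If $A$ is a uniformly random block of the balanced partition of $kj$ units into $k$ blocks, then $P^{\rm adv}(j)/\mathcal P(A)\to1$ in $L^1$.

Part (b) covers every selection rule and every weighting, including regression adjustment after balancing. Part (c) shows that competition among arms for units costs nothing at first order.

In this limit, removing half of the explained variance takes $(1/2+\sigma^2/\tau^2)d$ units per arm by learning. It takes about $0.097\,d/\log K$ by balancing. At $\varrho=0.3$ the first figure is about $10.6\,d$. Weak proxies are expensive to learn from, whereas the cost of balancing does not depend on $\varrho$.

### 5.3 Exact Minimax Regret

Let $N^\bullet$ be the inverse function of $P^\bullet$.

**Theorem 3 (Finite-batch regret).** Under Assumption 1, fix $\sigma,\tau$, $T\ge1$, and $b_0,\dots,b_{T-1}$. Let $K\to\infty$ and $n/K\to\infty$. For each of the three classes,

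$$
\mathfrak R_T^\bullet(n)=(1+o(1))\sqrt{\frac{2\ell_T}{p^\bullet}},\qquad\text{where } p^\bullet \text{ solves}\quad\int_0^1N^\bullet(v^2p^\bullet)\,dv=\frac{b_0n}K.
$$

Applying the oracle case with $s$ in place of $\sigma$ gives the leading term for a proxy-free experiment with outcome variance $s^2$:

$$
\mathfrak R_0=s\sqrt{\frac{2K\ell_T}{3b_0n}}.
$$

**Corollary 1 (Advance-information benefit).** In the setting of Theorem 3, the regrets divided by $\mathfrak R_0$ have the following limits.

| Budget | Delayed | Advance | Oracle |
|---|---|---|---|
| $n\ll Kd/\log K$ | $1$ | $1$ | $\sqrt{1-\varrho^2}$ |
| $Kd/\log K\ll n\ll Kd$ | $1$ | $\sqrt{1-\varrho^2}$ | $\sqrt{1-\varrho^2}$ |
| $n\gg Kd$ | $\sqrt{1-\varrho^2}$ | $\sqrt{1-\varrho^2}$ | $\sqrt{1-\varrho^2}$ |

Moreover, $\mathfrak R_T^{\rm adv}/\mathfrak R_T^{\rm or}\to1$ if and only if $n\gg Kd/\log K$, and $\mathfrak R_T^{\rm del}/\mathfrak R_T^{\rm or}\to1$ if and only if $n\gg Kd$.

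For $d=K$, an advance policy thus attains the oracle regret with fewer observations than there are unknown covariances. This is consistent with the known-moment findings of Shi and Li (2026), since our oracle policy uses no advance information. The benefit found here arises because the covariances are unknown.

## 6 Conclusion

We determined the cost of unknown outcome–proxy covariances in a Gaussian model, and the part of that cost that advance information removes.

Several limits apply. The proxy distribution is Gaussian and known, and the criterion is minimax regret. Theorems 2 and 3 are many-arm limits with no rate of convergence. Algorithm 2 finds its partition by exhaustive search, and we do not know whether a polynomial-time design attains the exact curve.

### Reproducibility statement

The paper reports no experiments. Appendix A contains all proofs.

## References

Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.

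Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science*.

Bhat, N., Farias, V. F., Moallemi, C. C., and Sinha, D. (2020). Near-optimal A-B testing. *Management Science*.

Che, E., and Namkoong, H. (2023). Adaptive experimentation at scale. arXiv:2303.11582.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*.

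Jin, T., Shi, J., Xiao, X., and Chen, E. (2019). Efficient pure exploration in adaptive round model. *NeurIPS*.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *JRSS B*.

Kato, M., Imaizumi, M., Ishihara, T., and Kitagawa, T. (2023). Asymptotically optimal fixed-budget best arm identification with variance-dependent bounds. arXiv:2302.02988.

Ma, T., Qin, H., Zhu, R., and Zuo, J. (2026). Best-arm identification with generative proxy. arXiv:2607.06879.

Mani, P., Xu, P., Lipton, Z. C., and Oberst, M. (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. Preprint.

Mannor, S., and Tsitsiklis, J. N. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*.

Marchenko, V. A., and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*.

Morgan, K. L., and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics*.

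Shi, B., and Li, B. (2026). RHOPE: LLM-augmented adaptive experimental design with complex contextual information. arXiv:2611.33767.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*.

Tse, D. N. C., and Hanly, S. V. (1999). Linear multiuser receivers: Effective interference, effective bandwidth and user capacity. *IEEE Transactions on Information Theory*.

Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *COLT*.

Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*.

Wang, Y., and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Annals of Statistics*.

## A Proofs

We repeatedly use the Chernoff bounds

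$$
\Pr(\chi_\nu^2\le y\nu)\le e^{-\nu H(y)}\quad(0<y\le1),\qquad \Pr(\chi_\nu^2\ge y\nu)\le e^{-\nu H(y)}\quad(y\ge1). \tag{3}
$$

### A.1 Proof of Lemma 1

Given the Gram matrix and the randomization, $A$ and $w$ are fixed. The conditional law of the proxies is invariant under a common rotation. Hence $X_A^\top w$ has fixed length and uniform direction.

A coordinate $\theta$ of a uniform unit vector in $\mathbb R^d$ is symmetric and satisfies

$$
\mathbb E\theta^{2i}=\frac{(2i-1)!!}{d(d+2)\cdots(d+2i-2)}\le\frac{(2i-1)!!}{d^i}.
$$

Thus $\mathbb Ee^{\lambda\theta}\le e^{\lambda^2/(2d)}$. The error $\hat h_a-h_a$ is $\beta_a^\top X_A^\top w$ plus an independent $\mathcal N(0,\sigma^2\|w\|^2)$ variable. The claim follows from (1). ∎

### A.2 Proof of Lemma 2

Since $c\sqrt{\log l}\le c_l\le\sqrt{2\log l}$, we have $c'\log J\le\gamma^2\le2\log J$. Summing $n_r$ gives the number of units.

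Given the past, $V_r$ has a density, so it has rank $J$ almost surely. Its polar factor $U_{r+1}$ minimizes $\|V_r-\rho_rU\|_F$ over matrices $U$ with orthonormal rows. For a random $J\times d$ matrix, write $|Z|=(\mathbb E\|Z\|_F^2/J)^{1/2}$.

*Step 1: one cycle.* Fix $r\ge1$ and condition on the earlier stages. Let row $a$ of the $J\times J$ matrix $\zeta$ be $(U_rX)^\top$ for the unit assigned to arm $a$.

The assignment depends only on these projections. The components orthogonal to the rows of $U_r$ therefore remain independent standard Gaussians in that subspace. Complete them using an independent standard Gaussian $J\times J$ matrix $\zeta'$. The matrix of assigned proxies then equals

$$
G+(\zeta-\zeta')U_r,
$$

where $G$ is a standard Gaussian $J\times d$ matrix.

When $l$ arms remain in the cycle, the selected projection has mean $-c_l$. By symmetry, $\mathbb E\zeta_{aa}=-\gamma$. The matrix $\zeta$ is a row permutation of a standard Gaussian matrix. Its column sums thus have mean zero, and $\mathbb E\|\zeta\|_F^2=J^2$. In particular, $\mathbb E\zeta_{ab}=\gamma/(J-1)$ for $a\ne b$.

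*Step 2: one stage.* The cycles are conditionally independent. Let $\bar G$ be the average of their matrices $G$. Since $J/n_r\le\gamma^2/J$,

$$
|V_r-\bar G|^2\le\frac{\gamma^2}{J-1}+\frac{2J}{n_r}\le\frac{4\gamma^2}J.
$$

For $r=0$ we may take $\bar G=V_0$.

Let $U$ be the polar factor of $\bar G$. Apply $|y-1|\le|y^2-1|$ to the singular values of $\bar G/\rho_r$. This gives

$$
|\bar G-\rho_rU|^2\le\frac{\rho_r^2}J\,\mathbb E\big\|\bar G\bar G^\top/\rho_r^2-I\big\|_F^2=\frac{J+1}{n_r}\le\frac{2\gamma^2}J.
$$

By the minimizing property of $U_{r+1}$, we get $|V_r-\rho_rU_{r+1}|\le4\gamma/\sqrt J$.

*Step 3: telescoping.* Since $\gamma w_{r+1}=w_r\rho_r$ and $U_0=0$,

$$
S:=\sum_{r=0}^Lw_r\bar X_r=\sum_{r=0}^Lw_r(V_r-\rho_rU_{r+1})+w_L\rho_LU_{L+1}.
$$

We have $\rho_r\le\gamma/2$ and hence $w_r\le2^{-r}$. Thus $|S|\le\gamma(8/\sqrt J+2^{-L-1})$.

The law of $S$ is invariant under rotations of $\mathbb R^d$ and permutations of the arms. Its row $S_a$ therefore satisfies

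$$
\mathbb E(\beta_a^\top S_a)^2\le\frac{\tau^2|S|^2}{d}\le\frac{256\,\tau^2\log J}d\Big(4^{-L}+\frac1J\Big).
$$

The residual noise is independent of $S$ and contributes $\sigma^2\sum_rw_r^2/n_r\le2\sigma^2/m$. Dividing by $\sum_rw_r\ge1$ can only reduce the error. ∎

### A.3 Lemma for the Lower Bounds

Fix $\kappa\in(0,1)$ and draw the $\beta_a$ independently from $\mathcal N(0,\kappa^2\tau^2I_d/d)$. Let $\Gamma'$ and $\mathcal P'$ denote $\Gamma$ and $\mathcal P$ with $\kappa\tau$ in place of $\tau$. Then

$$
\mathcal P'(A)\le\min\{\kappa^{-2}\mathcal P(A),\ |A|/\sigma^2\}.
$$

Against an oracle, take $\beta=0$ and $\mathcal P'(A)=\mathcal P(A)=|A|/\sigma^2$.

The history includes all proxies and the policy's random seed. Let $Q_0$ be its law when $h=0$. Let $Q_a$ be its law when $h_a=\Delta>0$ and the other means vanish. After $t$ batches, let $A_{t,a}$ be the set assigned to arm $a$, and let $L_{t,a}$ be the likelihood ratio of $Q_a$ to $Q_0$.

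**Lemma 3 (Change of measure).** For every policy, arm $a$, and time $t$:

(i) The worst-case regret is at least $\Delta\{Q_a(\hat a\ne a)-Ke^{-dH(\kappa^{-2})}\}$.

(ii) Let $F$ be an event determined after $t$ batches on which $\Delta^2\mathcal P'(A_{t,a})\le1$. Then $Q_a(F)\ge Q_0(F)^2/e$.

(iii) For $y,w>0$,

$$
Q_a\big(\Delta^2\mathcal P'(A_{t,a})\le2y,\ \log L_{t,a}>y+w\big)\le e^{-w^2/(4y)}.
$$

*Proof.* By (3), the prior violates $\max_a\|\beta_a\|\le\tau$ with probability at most $Ke^{-dH(\kappa^{-2})}$. This proves (i).

Given the proxies, the outcome vectors of the arms are independent Gaussians with means $h_a\mathbf 1$ and covariance $\Gamma'$. The policy reveals entries of these vectors, and its choices cancel from likelihood ratios. Write $A=A_{t,a}$, $p=\mathcal P'(A)$, and $Z=\mathbf 1^\top(\Gamma_A')^{-1}Y_{A,a}$. For every real $\Delta$, the likelihood ratio is

$$
L(\Delta)=\exp(\Delta Z-\Delta^2p/2).
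$$

For (ii), use $1/L(\Delta)=L(-\Delta)e^{\Delta^2p}$ and Cauchy–Schwarz:

$$
Q_0(F)^2\le Q_a(F)\,\mathbb E_{Q_0}[\mathbf 1_F/L(\Delta)]\le e\,Q_a(F).
$$

For (iii), put $B=\log L(\Delta)-\Delta^2p/2$. The ratio

$$
L((1+\lambda)\Delta)/L(\Delta)=e^{\lambda B-\lambda^2\Delta^2p/2}
$$

has $Q_a$-mean one. Apply Markov's inequality with $\lambda=w/(2y)$. ∎

### A.4 Proof of Theorem 1

*Step 1: estimating $k$ means.* For $2\le k\le K$ and $\eta>0$, put $y=\tau^2\log k/(d\eta^2)$. Define $g^\bullet(k,\eta)$ by

$$
g^{\rm or}=0,\qquad g^{\rm del}=\min\{d,\tau^2/\eta^2\},\qquad g^{\rm adv}=\min\{d,\ d\log(1+y)/\log k\}.
$$

We claim that $Ck\{1+\sigma^2/\eta^2+g^\bullet(k,\eta)\}$ units suffice to estimate each of $k$ means with mean squared error at most $\eta^2$.

With $m$ units, the oracle's error is $\sigma^2/m$, and the sample mean's error is at most $s^2/m$. For $m\ge2d+2$, the least-squares intercept has error

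$$
\frac{\sigma^2}m\Big(1+\frac d{m-d-2}\Big)\le\frac{2\sigma^2}m.
$$

This proves the oracle and delayed claims, and the bound $d$ in the advance claim. For the other advance bound there are three cases.

- If $y\le1$, use sample means, since $y\le2\log(1+y)$.
- If $y>\max\{1,\sqrt k/1024\}$, use least squares, since $\log(1+y)\ge c\log k$.
- Otherwise, split the arms into groups of $J=\lceil\sqrt k\rceil$, padding the last group with dummy arms. Apply Lemma 2 with $m=\lceil4\sigma^2/\eta^2\rceil$ and $L=\lceil\log_4(1024y)\rceil$.

*Step 2: elimination.* In round $r=0,1,\dots$, there are $k=\lceil K2^{-r}\rceil$ active arms. While $k\ge2$, estimate their means from fresh units with accuracy $\eta_r=(4/5)^r\varepsilon/15$, and keep the top $\lceil k/2\rceil$.

Let $e_a$ be the estimation errors and let $*$ be a best active arm. If $*$ is dropped, every kept arm satisfies $h_*-h_a\le e_a-e_*$. The best active mean therefore falls by at most $|e_*|+(2/k)\sum_a|e_a|$, whose expectation is at most $3\eta_r$. These losses sum to at most $\varepsilon$.

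In round $r$ we have $k\le2K2^{-r}$ and $\log K/\log k\le r+1$. Also, $\log(1+\lambda y)\le\lambda\log(1+y)$ for $\lambda\ge1$. The round thus uses at most

$$
C(r+1)(25/32)^r\,K\{1+\sigma^2/\varepsilon^2+g^\bullet(K,\varepsilon)\}
$$

units. Summing over $r$ proves the upper bounds.

*Step 3: a necessary precision.* Suppose a policy with budget $n$ has worst-case regret at most $\varepsilon$. Take $\kappa=1/3$, so that $Ke^{-dH(9)}<0.01$.

At most one arm is recommended with $Q_0$-probability above $1/2$. Some arm $a$ therefore has $Q_0(\hat a=a)\le1/2$ and receives a set $A$ with $\mathbb E_{Q_0}|A|\le2n/K$. With $j=\lfloor32n/K\rfloor$, Markov's inequality gives $Q_0(|A|>j)\le1/16$.

Suppose $p>0$ satisfies

$$
Q_0\big(|A|\le j,\ \mathcal P'(A)>p\big)\le1/16. \tag{4}
$$

Then $F=\{\hat a\ne a,\ \mathcal P'(A)\le p\}$ has $Q_0(F)\ge3/8$. Lemma 3(i)–(ii) with $\Delta=p^{-1/2}$ gives

$$
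\varepsilon\ge p^{-1/2}\Big(\frac9{64e}-0.01\Big)\ge\frac1{25\sqrt p}. \tag{5}
$$

If $j=0$, every $p>0$ satisfies (4), contradicting (5). So $j\ge1$, and hence $n\le Kj$. Taking $p=j/\sigma^2$ gives $j\ge\sigma^2/(625\varepsilon^2)$. This proves the oracle lower bound, which applies to all three classes.

*Step 4: unknown covariances.* If $j\ge d/4$, the remaining lower bounds hold. Assume $j<d/4$, and put $\nu=d-j+1\ge3d/4$. For a fixed set $B$ of $j$ units, the inverse-Wishart identity gives

$$
\mathcal P'(B)\le\frac{9d}{\tau^2}\mathbf 1^\top(X_BX_B^\top)^{-1}\mathbf 1\ \overset{\rm law}{=}\ \frac{9dj}{\tau^2\chi^2_\nu}.
$$

By (3), $\Pr(\chi_\nu^2\le u\nu)\le(eu)^{\nu/2}$ for $u\le1$.

Under a delayed policy, the proxies successively assigned to arm $a$ are independent standard Gaussians. Extend this sequence with independent vectors if necessary, and let $B$ index its first $j$ terms. Taking $u=e^{-4}$ shows that (4) holds with $p=Cj/\tau^2$. By (5), $j\ge c\tau^2/\varepsilon^2$.

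For an advance policy, enlarge the pool to $Kj$ units. It has at most $(eK)^j\le K^{3j}$ subsets of size $j$. A union bound with $u=e^{-4}K^{-8j/d}$ shows that (4) holds with $p=CjK^{8j/d}/\tau^2$. Writing $z=j\log K/d$, we obtain from (5)

$$
\frac{\tau^2\log K}{d\varepsilon^2}\le C'ze^{8z}\le e^{(C'+8)z}-1.
$$

Taking logarithms and using $n\ge Kj/32$ completes the proof. ∎

### A.5 Proof of Theorem 2

It suffices to consider subsequences on which $j/d\to\alpha_0$ and $j\log K/d\to\alpha$, with both limits in $[0,\infty]$. Let $x_*=\lim x^{\rm adv}(j)$.

**Part (a).** The matrix $\Gamma_A^{-1}$ is orthogonally invariant and has norm at most $\sigma^{-2}$. Hence

$$
\mathcal P(A)/j=j^{-1}\operatorname{tr}\Gamma_A^{-1}+o_{\Pr}(1).
$$

Suppose $0<\alpha_0<\infty$. The Marchenko–Pastur theorem states that, for $\lambda>0$, the trace $j^{-1}\operatorname{tr}(X_AX_A^\top/d+\lambda I)^{-1}$ converges in probability to the positive solution $G$ of

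$$
1/G=\lambda+1/(1+\alpha_0G).
$$

Take $\lambda=\sigma^2/\tau^2$ and $x=1/(1+\alpha_0G)$. Then $j/\mathcal P(A)\to\sigma^2+\tau^2x$ and $\alpha_0=(1-x)(1+\lambda/x)$, as in (2).

If $\alpha_0=0$, the spectrum of $X_AX_A^\top/d$ concentrates at one. If $\alpha_0=\infty$, all but $o(j)$ eigenvalues vanish. Both cases agree with (2).

Equal weights in (1) bound $j/\mathcal P(A)$ by a variable distributed as $\sigma^2+\tau^2\chi_d^2/d$. This gives uniform integrability, and hence convergence in $L^1$.

**Part (b).** If $\alpha=\infty$, use $\mathcal P(A)\le j/\sigma^2$. Otherwise $j=o(d)$ and $H(x_*)=\alpha$. By monotonicity, we need only consider $|A|=j$.

Fix $0<x_-<x_*$, and fix $x_+>1$ with $H(x_+)>\alpha$. For $\eta\in(0,1)$, take an $\eta$-net of the unit sphere in $\mathbb R^j$ with at most $(3/\eta)^j$ points. There are at most $e^{(\alpha+o(1))d}$ pairs of a set $A$ and a net point $w$. For each pair, $\|X_A^\top w\|^2\sim\chi_d^2$.

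By (3), with probability tending to one, all these variables lie in $[x_-d,x_+d]$. On that event, every $X_A/\sqrt d$ has largest singular value at most $\sqrt{x_+}/(1-\eta)$. Its smallest singular value is then at least $\sqrt{x_-}-\eta\sqrt{x_+}/(1-\eta)$. Finally,

$$
\mathcal P(A)\le\frac j{\sigma^2+\tau^2\lambda_{\min}(X_AX_A^\top/d)}.
$$

Let $\eta\downarrow0$ and $x_-\uparrow x_*$.

**Part (c).** For $lj$ vectors, define

$$
F_l=\min_{A_1,\dots,A_l}\Big(\frac1j\sum_{b=1}^l\Big\|\sum_{i\in A_b}X_i\Big\|^2\Big)^{1/2},\qquad f_l=(\mathbb EF_l^2)^{1/2}.
$$

The minimum is over partitions into blocks of size $j$. The function $F_l$ is 1-Lipschitz in Frobenius norm, and $f_l^2\le ld$. We will prove

$$
\limsup f_k^2/(kd)\le x_*. \tag{6}
$$

Equal weights in (1) then show that $Z=P^{\rm adv}(j)/\mathcal P(A)$ has $\limsup\mathbb EZ\le1$. Part (b) gives $\mathbb E(1-Z)_+\to0$. Together these imply $Z\to1$ in $L^1$.

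If $x_*=1$, then (6) is immediate. Otherwise fix $x\in(x_*,1)$, so that $H(x)<\alpha$, and put $\rho=1-x$. Also fix $\eta\in(0,1)$. The estimates below are uniform over $\eta k\le l\le k$.

*Step 1: planting one block.* Let $\mu$ be the law of a $j\times d$ matrix with independent $\mathcal N(0,I_j-\rho\mathbf 1\mathbf 1^\top/j)$ columns. The sum of its rows has law $\mathcal N(0,xjI_d)$.

Let $\Phi_l$ be the standard Gaussian law of $lj$ vectors. Define $\Psi_l$ by drawing a uniformly random subset of $j$ vectors from $\mu$ and leaving the others standard. We claim that

$$
\mathrm{KL}(\Psi_l\|\Phi_l)=o(d/K). \tag{7}
$$

For $|C|\le j$, let $\Lambda_C$ be the density of a $|C|$-row marginal of $\mu$ relative to the standard law, evaluated at $X_C$. Then $d\Psi_l/d\Phi_l=\mathbb E_B\Lambda_B$, where $B$ is a uniform $j$-set. Fix the planted set $A_0$. Jensen's inequality over the vectors outside $A_0$ gives

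$$
\mathrm{KL}(\Psi_l\|\Phi_l)\le\mathbb E_\mu\log\mathbb E_B\Lambda_{A_0\cap B}.
$$

If $|C|=rj$, the marginal has variance $1-\rho r$ in one direction per column, and is standard in the others. A Gaussian integral gives, for $0<t\le1$,

$$
\mathbb E_\mu\Lambda_C^t=e^{d\psi_t(\rho r)},\qquad\psi_t(u)=-\frac t2\log(1-u)-\frac12\log(1+tu).
$$

The function $\psi_t$ is convex and vanishes at zero. Also, $\psi_1(u)\le u^2$ for $0\le u\le1/2$, and $\psi_t(\rho)/t\to H(x)$ as $t\downarrow0$.

Put $\delta=\min\{1,H(x)\}/2$ and $r=|A_0\cap B|/j$. Write $\mathbb E_B\Lambda_{A_0\cap B}=U+V$, where $U$ collects the terms with $r\le\delta$. We have

$$
\log(U+V)\le\log(U+\min\{V,1\})+\log_+V.
$$

Since $\min\{V,1\}\le V^t$ and $\log_+V\le V^t/t$, it follows that

$$
\mathrm{KL}(\Psi_l\|\Phi_l)\le\log(\mathbb EU+\mathbb EV^t)+\mathbb EV^t/t. \tag{8}
$$

*Step 2: large overlaps.* Fix $t$ with $\psi_t(\rho)/t<\alpha$. Since $\log l\sim\log K$, eventually $d\psi_t(\rho)\le(1-c_0)tj\log l$ for some fixed $c_0>0$.

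We have $\Pr(C\subseteq B)\le l^{-|C|}$, and convexity gives $\psi_t(\rho r)\le r\psi_t(\rho)$. Subadditivity of $u\mapsto u^t$ yields

$$
\mathbb EV^t\le\sum_{C\subseteq A_0,\ |C|>\delta j}l^{-t|C|}e^{d|C|\psi_t(\rho)/j}\le(2l^{-c_0t\delta})^j=o(1).
$$

*Step 3: small overlaps.* We have $\mathbb EU\le\mathbb E[e^{dr^2}\mathbf 1\{r\le\delta\}]$. Put $\lambda=d/(j\log K)$, which is eventually at most $1/H(x)$.

The terms with $r\le1/\log K$ contribute at most

$$
\mathbb Ee^{\lambda|A_0\cap B|}=\sum_{C\subseteq A_0}(e^\lambda-1)^{|C|}\Pr(C\subseteq B)\le e^{j(e^\lambda-1)/l}=e^{O(d/(K\log K))}.
$$

Now let $r=i/j\in(1/\log K,\delta]$. Then $e^{dr^2}\le K^{i/2}$. This overlap has probability at most $\binom jil^{-i}\le(e\log K/l)^i$. These terms contribute at most

$$
\sum_{i\ge1}(e\sqrt K\log K/l)^i=o(1).
$$

Thus the right side of (8) is $O(d/(K\log K))+o(1)$. Since $d\ge K$, this proves (7).

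*Step 4: removing the blocks one at a time.* Talagrand's (1996) inequality states that any law $\Psi$ on Euclidean space can be coupled with the standard Gaussian law $\Phi$ so that $\mathbb E\|X-X'\|^2\le2\,\mathrm{KL}(\Psi\|\Phi)$.

Under $\Psi_l$, we may use the planted set as one block and partition the remaining standard vectors optimally. Hence $\mathbb E_{\Psi_l}F_l^2\le xd+f_{l-1}^2$. The Lipschitz property, Minkowski's inequality, and (7) give

$$
f_l\le\sqrt{xd+f_{l-1}^2}+o\big(\sqrt{d/K}\big).
$$

The map $f\mapsto\sqrt{xd+f^2}$ is increasing and 1-Lipschitz. Iterating from $l=\lceil\eta k\rceil$ yields

$$
f_k\le\sqrt{kxd+\lceil\eta k\rceil d}+o\big(\sqrt{Kd}\big).
$$

Let $\eta\downarrow0$ and $x\downarrow x_*$ to obtain (6). ∎

### A.6 Proof of Theorem 3 and Corollary 1

Fix a class and drop its superscript. Put $m=b_0n/K$ and $z=\sqrt{2\ell_T}$. Both tend to infinity.

Pass to a subsequence on which $m/d$ and $m\log K/d$ converge in $[0,\infty]$. By (2), $P(j)/m\to\phi(u)$ whenever $j/m\to u>0$. The limit $\phi$ is continuous and strictly increasing, with $u/s^2\le\phi(u)\le u/\sigma^2$. The inverses converge as well. By dominated convergence, $p/m\to q_*$, where

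$$
\int_0^1\phi^{-1}(v^2q_*)\,dv=1.
$$

We must show that the minimax regret is $(1+o(1))z/\sqrt{mq_*}$.

*Step 1: an undersampled best arm is lost.* Fix any sequence of policies, a number $u>0$, and $q>\phi(u)$. Choose $\kappa<1$ and $\theta_0<\theta_1<\theta_2<1$ with $\kappa^{-2}\phi(u)<\theta_0q$. Use Section A.3 with $\Delta=z/\sqrt{mq}$.

Draw an arm $*$ uniformly, and generate the history from $Q_*$. For nonnegative $f_a$ determined after $t$ batches, a change of measure gives

$$
\mathbb E\big[f_*\mathbf 1\{L_{t,*}\le y\}\big]\le\frac yK\,\mathbb E_{Q_0}\sum_af_a. \tag{9}
$$

Let $W=|A_{1,*}|/m$. Its law does not depend on $\Delta$ or $\kappa$, and $\mathbb EW\le1$. We claim that on $\{W\le u\}$, outside an event of probability $o(1)$,

$$
L_{t,*}\le\ell_{T-t}^{\theta_1}\qquad(t=1,\dots,T). \tag{10}
$$

For $t=1$, we have $\Delta^2\mathcal P'(A_{1,*})\le2\theta_0\ell_T$ outside such an event. This follows from Theorem 2(b) for advance policies, and from Theorem 2(a) and monotonicity for delayed policies. It is immediate for the oracle. Lemma 3(iii) then gives $\log L_{1,*}\le\theta_1\ell_T$, which is (10).

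Suppose (10) holds at some $t<T$. The count $|A_{t+1,a}|$ is determined after $t$ batches. By (9) and Markov's inequality,

$$
|A_{t+1,*}|\le\ell_{T-t}^{\theta_2}\,n/K
$$

outside a further event of probability at most $\ell_{T-t}^{\theta_1-\theta_2}=o(1)$. Consequently,

$$
\Delta^2\mathcal P'(A_{t+1,*})=O(\ell_T\ell_{T-t}^{\theta_2})=o(\ell_{T-t}).
$$

Lemma 3(iii) gives (10) at $t+1$.

Finally, apply (9) to $f_a=\mathbf 1\{\hat a=a\}$. It gives $\Pr(\hat a=*,\ L_{T,*}\le K^{\theta_1})\le K^{\theta_1-1}$. Since $d\ge K$, the prior's error term in Lemma 3(i) vanishes. The worst-case regret is therefore at least

$$
\frac z{\sqrt{mq}}\{\Pr(W\le u)-o(1)\}. \tag{11}
$$

*Step 2: the lower bound.* Suppose the policies have worst-case regret at most $z/\sqrt{m\bar q}$ along a subsequence. Letting $q\downarrow\phi(u)$ in (11) gives

$$
\limsup\Pr(W\le u)\le\sqrt{\phi(u)/\bar q}.
$$

By Fatou's lemma,

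$$
1\ge\liminf\mathbb EW\ge\int_0^\infty\Big(1-\sqrt{\phi(u)/\bar q}\Big)_+du=\int_0^1\phi^{-1}(v^2\bar q)\,dv.
$$

Thus $\bar q\le q_*$, which is the lower bound.

*Step 3: the first batch of Algorithm 2.* Fix $q<q_*$. Choose $M$ large and $\delta$ small so that

$$
\frac{1+\delta}M\sum_v\phi^{-1}(v^2q)<1.
$$

With $j_v=\lceil m\phi^{-1}(v^2q)\rceil$, the blocks eventually fit in the first batch.

Fix any $h,\beta$, and now let $*$ be a best arm. Put

$$
R=z/\sqrt{mq},\qquad e_a=\hat h_a-h_a,\qquad \omega_a=z/\sqrt{\mathcal P(A_a)}.
$$

Given the levels, each arm's block is uniform among the blocks of its level. Theorem 2 therefore gives $\mathbb E|\omega_a-R/v_a|=o(R)$, and this is immediate for the oracle.

The balanced partition depends only on the Gram matrix, so Lemma 1 applies. Integrating its tail bound gives

$$
\mathbb E|e_a|=O(R/z),\qquad\mathbb E(e_a-\omega_a)_+=O(R/z)\,e^{-z^2/2}. \tag{12}
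$$

These estimates are uniform in $a$, $h$, and $\beta$.

Let $h_*-D$ be the $k_1$-th highest score among arms other than $*$. If $*$ is dropped, then $D\le\omega_*-e_*$, and each kept arm satisfies $h_*-h_a\le D+e_a-\omega_a$. The best surviving mean thus falls by at most

$$
D_+\mathbf 1\{D\le\omega_*-e_*\}+\frac1{k_1}\sum_a(e_a-\omega_a)_+. \tag{13}
$$

Since $K/k_1\le\ell_{T-1}=e^{z^2/2}$, the second term has expectation $o(R)$ by (12).

Put $\xi=|e_*|+|\omega_*-R/v_*|$, so that $\mathbb E\xi=o(R)$. The first term of (13) is at most

$$
D_+\mathbf 1\{D\le(1+\delta)R/v_*\}+(1+1/\delta)\xi. \tag{14}
$$

A uniform level $v$ satisfies $\Pr(v\le y)\le y$. For every fixed $D$, therefore,

$$
\mathbb E_v\big[D_+\mathbf 1\{D\le(1+\delta)R/v\}\big]\le(1+\delta)R.
$$

Blocks are assigned uniformly within levels. Given all the levels, the law of $D$ thus depends only on the levels of arms other than $*$. The levels are independent uniforms conditioned on an event of probability $1-o(1)$. Removing this conditioning and integrating first over $v_*$ bounds the expectation of (14) by $(1+\delta+o(1))R$.

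*Step 4: the later batches.* In batch $t\ge1$, the sample-mean errors are centered Gaussians with variance at most $\varsigma^2=O(k_t/n)$. Apply (13), with $k_{t+1}$ in place of $k_1$, using the common width $\omega=\varsigma\sqrt{2\ell_{T-t}}$.

The first term is at most $\omega+|e_*|$. The second has expectation $O(\varsigma)$, because $k_t/k_{t+1}\le e^{\ell_{T-t}}$. The expected loss is therefore

$$
O\Big(\sqrt{k_t\ell_{T-t}/n}\Big)=O(m^{-1/2})=o(R).
$$

The total regret is at most $(1+\delta+o(1))R$. Letting $\delta\downarrow0$ and $q\uparrow q_*$ proves Theorem 3.

*Step 5: the corollary.* Let $\alpha$ be the subsequential limit of $m\log K/d$ for advance policies, or of $m/d$ for delayed policies.

- If $\alpha=0$, then $\phi(u)=u/s^2$ and $q_*=3/s^2$.
- If $\alpha=\infty$, and always for the oracle, $\phi(u)=u/\sigma^2$ and $q_*=3/\sigma^2$.
- If $0<\alpha<\infty$, then $u/s^2<\phi(u)<u/\sigma^2$ for every $u>0$, so $3/s^2<q_*<3/\sigma^2$.

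Since $\sigma/s=\sqrt{1-\varrho^2}$, the table and both equivalences follow. ∎
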